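\documentclass{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\RR{\mathbb{R}}
\def\XX{\mathcal{X}}
\def\GG{\mathcal{G}}
\def\cA{\mathcal{A}}
\DeclareMathOperator{\own}{own}
\DeclareMathOperator{\riv}{riv}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Marginal stochastic choice in a few markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In each of several markets an analyst sees how often every menu is available and how often every alternative is chosen, but not what is chosen from which menu. We ask how many markets reveal the conditional choice probabilities when each alternative has $d$ unobserved characteristics. Our main result is nonparametric. Suppose that behavior is the same in all markets, alternatives are numerous, menus have a fixed size, and the markets are independent sparse samples of menus from a common law. Then, with high probability, any model that is Lipschitz in the characteristics, has no hidden context effects, and closely fits the marginals of $d+2$ markets also approximates the conditional probabilities in most menus. True behavior is otherwise unrestricted. With fewer than $d$ markets the conclusion can fail. For analytic parametric models with sufficiently many alternatives, $d+1$ markets give exact identification for almost all parameters, characteristics and menu distributions. In the same generic sense, a mixture of $K\ge2$ Luce rules on at least $K+2$ alternatives needs exactly $K+1$ markets.
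\end{abstract}

\newpage
\section{Introduction}\label{sec-introduction}

Most questions about demand concern choice from a given menu: where the buyers of a discontinued product go, or which assortment a store should carry. Sales, however, are often reported only after being summed over stores with different assortments. \citet{AR} formalize this situation with a \emph{marginal stochastic choice dataset}, made of a distribution $\mu$ over menus and a distribution $\lambda$ over chosen alternatives. They find that one such dataset says little about the way people choose. Random utility explains every pair $(\mu,\lambda)$ that is feasible at all, and the Luce model explains essentially the same pairs. The Luce weights are identified, but the substitution patterns that they imply are an assumption that the data cannot check.

It is natural to ask whether this information is destroyed by aggregation, or is missing only because there is a single market. We therefore let the analyst observe $(\mu_t,\lambda_t)$ in markets $t=1,\ldots,T$, which may be different cities or one city in different weeks. Suppose that each of the $n$ alternatives has $d$ unobserved characteristics. A market contributes one number per alternative, so one cannot expect to manage with fewer than $d$ markets. We show that, in two general settings, one or two more are enough, however large $n$ is.

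The first setting has no functional form. A candidate model is any Lipschitz function of the characteristics of the alternatives in the menu. The function is unknown, as are the $d$ unobserved characteristics of each alternative. We exclude hidden context effects: two alternatives that look alike and sell alike in most menus must have similar effects on their rivals. Menus have a fixed size, and the markets are independent draws from a common law under which each alternative appears in about $L$ menus, where $L$ is large but at most a small power of $n$. Theorem \ref{thm-main} states that, with high probability, \emph{every candidate that fits the marginals of $d+2$ markets also fits the conditional choice probabilities}, up to a small average error.

The theorem requires true behavior to be the same across markets and asks nothing else of it. It is therefore a result on testing as well as on identification. If behavior is far from a model in this class, then the marginals reject that model. The fit need not be exact, and a large constant number of consumers per store provides enough precision. In the familiar case where each alternative has one unobserved quality that raises its own demand, three markets suffice. Proposition \ref{prop-limits} shows that the conclusion can fail with fewer than $d$ markets, and that it can fail with any fixed number of markets when hidden context effects are allowed.

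The second setting is parametric, and here we obtain exact identification in menus of all sizes. Choice probabilities are analytic functions of $d$ parameters for each alternative and of finitely many other parameters, some of which may vary by market. Theorem \ref{thm-analytic} states that, when $n$ is large enough, $d+1$ markets determine all the conditional choice probabilities for almost all parameters, characteristics and menu distributions. The usual comparison of the numbers of equations and unknowns is thus sufficient for generic global identification, up to one market. For mixtures of $K\ge2$ Luce rules we find the exact number. By Theorem \ref{thm-Luce}, if $n\ge K+2$ then $K+1$ markets generically identify the rules and their weights, and $K$ markets do not.

The proofs share one idea, which comes from the fact that an unavailable alternative is never chosen. Write the difference between two stochastic choice functions as a matrix, with a row for each alternative and a column for each menu. If the matrix has rank $r$, then each market tests $r$ equations. But then there are also $r$ alternatives such that the two functions agree on every menu that avoids them, which leaves only about $dr$ parameters with which to pass the tests. So a wrong model that faces few tests also has few degrees of freedom, and the ratio is $T$ to $d$ whatever the value of $r$. Theorem \ref{thm-main} rests on an approximate version of this trade-off.

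\subsection{Literature review}

The closest paper is \citet{AR}, whose identification result for the Luce model concerns one parameter per alternative and one market. That result is related to the inversion theorems of \citet{Berry}, \citet{BGH} and \citet{Allen}, which recover one index per product when the demand function is known. \citet{BH} identify demand nonparametrically using instruments and a population of markets, and \citet{Monardo} gives a recent nonparametric estimator. \citet{LST} estimate a logit model with an unknown distribution of coefficients when products are numerous. These three papers allow an unrestricted shock for every product in every market, which we do not. In return, we use no instruments, allow several unobserved characteristics, and need a number of markets that depends only on $d$.

Variation in availability is used to estimate parametric demand by \citet{BV} and \citet{CM}. \citet{DMMT} and \citet{KMMP} study when aggregate choices identify a distribution of behavioral types. Mixtures of two Luce rules are identified from conditional choice probabilities in \citet{CKT} and \citet{Tang}. \citet{Chatterjee} estimates an unknown Lipschitz function of latent positions from observations on individual pairs. In our data only sums over many menus are seen.

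Several of our tools are borrowed. Comparing the size of a set with the probability that one of its elements survives random measurements is the method of \citet{SYC} and \citet{WV}. \citet{Sontag} uses a dimension count to show that $2p+1$ generic experiments identify an analytic model with $p$ parameters. Applied directly, that bound calls for a number of markets proportional to $n$, and it is the trade-off described above that removes this factor. Our choice of a scale by the pigeonhole principle resembles the proof of the strong regularity lemma in \citet{AFKS}. The comparison of tangent spaces in the proof of Theorem \ref{thm-Luce} is standard for tensor decompositions; see \citet{CO}.

\section{Preliminaries}\label{sec-preliminaries}

Let $X$ be a set of $n$ alternatives and let $\XX$ be the collection of its non-empty subsets, called menus. A stochastic choice function $\pi$ gives the probability $\pi(a|A)$ that $a$ is chosen from $A$, with $\pi(a|A)=0$ for $a\notin A$. We allow $\sum_{a\in A}\pi(a|A)<1$, in which case the remainder goes to an outside option.

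There are $T$ markets. In market $t$ the distribution of menus is $\mu_t\in\Delta(\XX)$, and $\pi$ generates the shares
$$\lambda^\pi_t(a)=\sum_{\{A:\,a\in A\}}\mu_t(A)\pi(a|A).$$
The analyst observes the menu distribution and the shares in every market. Viewing $\pi$ as an $X\times\XX$ matrix, we have $\lambda_t^\pi=\pi\mu_t$. The following lemma is the exact form of the idea described in the introduction.

\begin{lemma}\label{lemma-rank}
If $\pi'-\pi$ has rank $r$, then there is a set $Y$ of $n-r$ alternatives such that $\pi$ and $\pi'$ agree on all menus contained in $Y$. If there is no outside option, then in addition for every $a\notin Y$ there is $y\in Y$ such that they agree on all menus contained in $(Y\setminus\{y\})\cup\{a\}$.
\end{lemma}

\begin{proof}
Let $B$ index a basis of the row space and put $Y=X\setminus B$. The column of a menu $A\subseteq Y$ is zero in the rows of $B$, and hence in all rows. Without an outside option the rows sum to zero, so the row of $a\in B$ is spanned by the other rows. It can therefore be exchanged for the row of some $y\in Y$, and the same argument applies to the new basis.
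\end{proof}

We write $|z|$ for the maximum norm of a vector $z$. For a function $h$ on a finite set, $\|h\|$ is the square root of the average of $h^2$.

\section{Nonparametric models}\label{sec-nonparametric}

In this section all menus have the same size $k\ge2$. Each alternative has a vector $x_a\in[0,1]^q$ of observed characteristics. We fix integers $d,q\ge0$ with $d+q\ge1$, constants $\Lambda,\kappa\ge1$, and a non-decreasing function $\omega:\RR_+\to\RR_+$ with $\omega(s)\to0$ as $s\to0$.

It is convenient to record choice probabilities in a \emph{choice array}, by which we mean a function $\rho:X^k\to[0,1]$ that is symmetric in its last $k-1$ arguments. When the arguments are distinct, $\rho(a_1,\ldots,a_k)$ stands for $\rho(a_1|\{a_1,\ldots,a_k\})$. Tuples with a repeated argument make up a vanishing fraction of $X^k$ and do not affect the shares. For each $a$ we define two functions on $X^{k-1}$. The function $\own_a(\rho)$ is obtained by fixing the first argument at $a$, and describes how well $a$ sells. The function $\riv_a(\rho)$ is obtained by fixing the second argument at $a$, and describes how others sell against $a$.

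\begin{definition}\label{def-smooth}
A choice array $\rho$ is \emph{smooth} when there are $\theta_a\in[0,1]^d$, $a\in X$, such that with $z_a=(x_a,\theta_a)$,
$$|\rho(a_1,\ldots,a_k)-\rho(b_1,\ldots,b_k)|\le\Lambda\max_i|z_{a_i}-z_{b_i}|$$
for all pairs of tuples. It is \emph{transparent} when for all $a,b\in X$,
$$\|\riv_a(\rho)-\riv_b(\rho)\|\le\omega\big(|x_a-x_b|+\|\own_a(\rho)-\own_b(\rho)\|\big).$$
\end{definition}

Smoothness says that $\rho(a_1,\ldots,a_k)=F(z_{a_1},\ldots,z_{a_k})$ for some Lipschitz function $F$. It does not require utility maximization. Transparency is the absence of hidden context effects, and it holds automatically in two leading cases. If $k=2$ and $\rho(a,b)+\rho(b,a)=1$, then it holds with $\omega(s)=s$. If $d=1$ and $F$ increases in the chosen alternative's own quality $\theta$ at a rate of at least $1/\Lambda$, then $|\theta_a-\theta_b|\le\Lambda\|\own_a(\rho)-\own_b(\rho)\|+\Lambda^2|x_a-x_b|$, so it holds with $\omega(s)=\Lambda^3s$.

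\begin{definition}\label{def-availability}
Availability is \emph{random with intensity $L$} when $\mu_t(A)$ is proportional to $W_t(A)$, where the variables $W_t(A)\in[0,1]$, indexed by markets and menus of size $k$, are independent, the law of $W_t(A)$ does not depend on $t$, and
$$\EE\,W_t(A)\le\kappa\frac{L}{n^{k-1}},\qquad \Var W_t(A)\ge\frac1\kappa\cdot\frac{L}{n^{k-1}}.$$
\end{definition}

For example, each menu may be offered by one store with a probability of order $L/n^{k-1}$, and be absent otherwise. The number of stores in a market is then of order $nL$, and each share is a sum over a number of stores of order $L$. Within the stated bounds the probabilities may depend in any way on the menu and on true behavior, and the analyst need not know them.

\begin{theorem}\label{thm-main}
Let $T\ge d+2$ and $\epsilon\in(0,1)$. There are $\eta>0$ and $L_0$, depending only on $k,d,q,\Lambda,\kappa,\omega,T,\epsilon$, with the following property. Let $\pi$ be any choice array, and let availability be random with intensity $L$, where $L_0\le L\le n^{1/(k(d+q))}$. Then with probability at least $1-e^{-n}$, every smooth $\rho$ such that
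\begin{equation}\label{eqn-fit}
\sum_{a\in X}|\lambda^\rho_t(a)-\lambda^\pi_t(a)|\le\frac{\eta}{\sqrt L}\qquad\text{for }t=1,\ldots,T
\end{equation}
satisfies the following:
\begin{enumerate}
\item If $\rho$ is transparent, then $\|\rho-\pi\|\le\epsilon$.
\item In any case, $\|\own_a(\rho-\pi)\|\le\epsilon$ for all but at most $\big(\frac{d}{T-1}+\epsilon\big)n$ alternatives $a$.
\end{enumerate}
\end{theorem}

Random availability moves the vector of shares by an amount of order at most $1/\sqrt L$, so (\ref{eqn-fit}) asks for a fit on the scale of the differences between markets. The tolerance $\eta$ does not shrink with $n$ or $L$, which makes the result usable with sampled shares.

\begin{corollary}\label{coro-sample}
In the setting of Theorem \ref{thm-main}, let $\mathcal M$ be any set of smooth and transparent arrays, and let $\hat\lambda_t$ be the shares among $N$ consumers drawn independently in market $t$. Say that $\rho\in\mathcal M$ is accepted when $\sum_a|\lambda_t^\rho(a)-\hat\lambda_t(a)|\le\eta/(2\sqrt L)$ for all $t$. With probability at least $1-e^{-n}-(2T/\eta)\sqrt{nL/N}$, every accepted $\rho$ satisfies $\|\rho-\pi\|\le\epsilon$, and $\pi$ is accepted if it belongs to $\mathcal M$.
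\end{corollary}

Indeed, $\EE\sum_a|\hat\lambda_t(a)-\lambda^\pi_t(a)|\le\sqrt{n/N}$, so the corollary follows from Markov's inequality and the triangle inequality. If the model $\mathcal M$ is correct, then the procedure recovers $\pi$ up to $\epsilon$. If $\pi$ is more than $\epsilon$ away from $\mathcal M$, then nothing is accepted and the model is refuted. In particular, a Luce model with bounded weight ratios is tested in this sense by three markets.

The next proposition shows that the number of markets cannot be lowered by more than two, and that transparency cannot be dropped from part 1. It is proved in the Appendix.

\begin{proposition}\label{prop-limits}
Let $q=0$ and $\pi\equiv1/k$. Suppose that either (i) $k=2$ and $1\le T<d$, or (ii) $k=3$, $d=1$ and $T$ is arbitrary. There is $c>0$ such that, for all large $n$ and all distributions $\mu_1,\ldots,\mu_T$ over menus of size $k$, some smooth $\rho$ with no outside option has exactly the same shares as $\pi$ in every market and satisfies $\|\rho-\pi\|\ge c$. In case (i), $\rho$ is transparent with $\omega(s)=s$.
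\end{proposition}

We next prove the theorem from three lemmas, whose proofs are in the Appendix.

\begin{proof}[Proof of Theorem \ref{thm-main}]
Since $n\ge L\ge L_0$, we can make both $n$ and $L$ large by the choice of $L_0$. For a difference $h$ of two choice arrays and $t<T$, define
$$Z_th(a)=\frac1{\sqrt L}\sum_{\{A:\,a\in A\}}\big(W_t(A)-W_T(A)\big)h(a|A),\qquad [h]=\max_{t<T}\frac1n\sum_{a\in X}|Z_th(a)|.$$
The last market serves to center the others, and $[\,\cdot\,]$ is a random seminorm. Since $\EE\,W_t(A)\ge\Var W_t(A)$, the mean of $\sum_AW_t(A)$ lies between a positive constant times $Ln$ and $\kappa Ln/2$. By Chernoff's bounds, for large $L$ the event
\begin{equation}\label{eqn-total}
0<\sum_AW_t(A)\le2\kappa Ln\qquad\text{for all }t
\end{equation}
has probability at least $1-e^{-3n}$. On this event, (\ref{eqn-fit}) implies that $[\rho-\pi]\le4\kappa\eta$.

Put $C_0=k\Lambda+1$. The first lemma says that to describe a candidate we need the unobserved characteristics only of those alternatives whose sales it gets wrong.

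\begin{lemma}\label{lemma-compress}
Let $j\ge1$ be an integer and let $\alpha>0$ satisfy $\max\{6\alpha,\omega(6\alpha)\}\le2^{-j}$. For large $n$, every $\pi$ and every $U\subseteq X$, there is a set $\GG(U)$ of at most $2^n2^{jd|U|}$ choice arrays with the following property. If $\rho$ is smooth and transparent and $\|\own_a(\rho-\pi)\|\le\alpha$ for all $a\notin U$, then $\|\rho-g\|\le C_02^{-j}$ for some $g\in\GG(U)$. When $U=X$, transparency is not needed.
\end{lemma}

The second lemma says that this approximation has little effect on the differences between markets.

\begin{lemma}\label{lemma-chain}
There is $C_1$, depending only on $k,d,q,\Lambda,\kappa$, with the following property. Fix $j\ge1$ and a non-random set $\GG$ of at most $4^n2^{jdn}$ choice arrays. If $L$ is large enough given $j$, and $L^{k(d+q)}\le n$, then with probability at least $1-e^{-2n}$,
$$[\rho-g]\le C_1\sqrt j\,2^{-j}$$
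for all smooth $\rho$ and all $g\in\GG$ with $\|\rho-g\|\le C_02^{-j}$.
\end{lemma}

The third lemma says that almost every alternative whose sales are wrong provides a separate test in each of the first $T-1$ markets.

\begin{lemma}\label{lemma-small}
For $\alpha,\tau\in(0,1)$ there is $B\ge1$, depending only on $\alpha,\tau,k,\kappa$, such that the following holds for large $n$. Let $h$ be a non-random difference of choice arrays with $\|\own_a(h)\|\ge\alpha$ for at least $m\ge2\tau n$ alternatives. If $L^{-1/2}\le\zeta\le1/B$, then
$$\PP\big([h]\le\zeta\big)\le\Big(2^n(B\zeta)^{m-2\tau n}\Big)^{T-1}.$$
\end{lemma}

\noindent\emph{Choice of constants.} Let $\tau=\epsilon^2/(16T)$, $I=\lceil1/\tau\rceil$, $C_2=C_1+4\kappa$ and $\alpha_1=\epsilon/2$. For $i=1,\ldots,I$ proceed as follows. Let $B_i$ be the constant of Lemma \ref{lemma-small} for $(\alpha_i/2,\tau)$. Choose $j=j_i$ so large that $\zeta_i=C_2\sqrt j\,2^{-j}$ is at most $1/B_i$ and
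\begin{equation}\label{eqn-j}
4C_0^2\,4^{-j}\le\tau\alpha_i^2,\qquad 2^{T+1}\big(B_iC_2\sqrt j\big)^T2^{-j\epsilon^2/4}\le e^{-2}.
\end{equation}
Then choose $\alpha_{i+1}\in(0,\alpha_i)$ so that Lemma \ref{lemma-compress} applies to $(j_i,\alpha_{i+1})$, and call the resulting sets $\GG_i(U)$. Finally, let $\eta=\min_i2^{-j_i}$, and take $L_0\ge\eta^{-2}$ large enough for all these applications of the lemmas.

Apply Lemma \ref{lemma-chain} to $\bigcup_U\GG_i(U)$ for each $i$. Outside an event of probability at most $(I+1)e^{-2n}$, whenever a smooth $\rho$ satisfies (\ref{eqn-fit}) and $g\in\GG_i(U)$ satisfies $\|\rho-g\|\le C_02^{-j_i}$, we have
\begin{equation}\label{eqn-pass}
[g-\pi]\le[\rho-g]+[\rho-\pi]\le\zeta_i.
\end{equation}
For such a pair, the first inequality in (\ref{eqn-j}) and Markov's inequality give
\begin{equation}\label{eqn-most}
\|\own_a(\rho-g)\|\le\alpha_i/2\quad\text{for all but at most $\tau n$ alternatives }a.
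\end{equation}

\noindent\emph{Part 1.} Suppose that $\rho$ is smooth and transparent, satisfies (\ref{eqn-fit}), and has $\|\rho-\pi\|>\epsilon$. The sets $R_i=\{a:\|\own_a(\rho-\pi)\|>\alpha_i\}$ increase with $i$. Since $\epsilon^2<|R_1|/n+\epsilon^2/4$, each has at least $\epsilon^2n/2$ elements. By the pigeonhole principle there is $i\le I$ with $|R_{i+1}\setminus R_i|\le\tau n$. Put $U=R_{i+1}$ and let $g\in\GG_i(U)$ approximate $\rho$ as in Lemma \ref{lemma-compress}. By (\ref{eqn-most}),
\begin{equation}\label{eqn-witness}
|U|\ge\epsilon^2n/2,\quad\text{and}\quad\|\own_a(g-\pi)\|\ge\alpha_i/2\ \text{ for at least $|U|-2\tau n$ alternatives}.
\end{equation}

The collection of pairs $(U,g)$ with $g\in\GG_i(U)$ that satisfy (\ref{eqn-witness}) is not random. By Lemma \ref{lemma-small}, the probability that one of them also satisfies (\ref{eqn-pass}) is at most
$$\sum_{\{U:\,|U|\ge\epsilon^2n/2\}}2^n2^{j_id|U|}\Big(2^n(B_i\zeta_i)^{|U|-4\tau n}\Big)^{T-1}.$$
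Because $T-1\ge d+1$, the exponent of $2^{-j_i}$ in each term is
$$(T-1)(|U|-4\tau n)-d|U|\ge|U|-4T\tau n\ge\epsilon^2n/4.$$
The second inequality in (\ref{eqn-j}) therefore bounds the sum by $e^{-2n}$.

\medskip

\noindent\emph{Part 2.} Let $r=(\frac d{T-1}+\epsilon)n$; we may assume that $r<n$. Suppose that a smooth $\rho$ satisfies (\ref{eqn-fit}) and has $\|\own_a(\rho-\pi)\|>\epsilon$ for more than $r$ alternatives. Approximate it by $g\in\GG_1(X)$. Then (\ref{eqn-pass}) holds with $i=1$, and by (\ref{eqn-most}) we have $\|\own_a(g-\pi)\|\ge\alpha_1/2$ for at least $r-\tau n$ alternatives. The probability that such a $g$ exists is at most
$$2^n2^{j_1dn}\Big(2^n(B_1\zeta_1)^{r-3\tau n}\Big)^{T-1}.$$
The exponent of $2^{-j_1}$ is now $(T-1)(\epsilon-3\tau)n\ge\epsilon^2n/4$, so this is again at most $e^{-2n}$.

Altogether the conclusion fails with probability at most $(2I+2)e^{-2n}$, which is below $e^{-n}$ for large $n$.
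\end{proof}

\section{Parametric models}\label{sec-parametric}

We now allow menus of all sizes and let behavior vary across markets through finitely many parameters. Alternative $a$ has observed characteristics $x_a$, observed market-specific characteristics $p_{at}$ such as prices, and an unknown parameter $\theta_a\in\RR^d$. There are also an unknown parameter $\beta_t$ for each market and an unknown common parameter $\gamma$. Each of these five kinds of variables ranges over a fixed connected open subset of a Euclidean space, possibly of dimension zero.

\begin{definition}\label{def-analytic}
An \emph{analytic model} is a sequence of real analytic functions $F^1,F^2,\ldots$ such that, with $z_{at}=(x_a,p_{at},\theta_a)$, the choice probabilities in market $t$ are
$$\pi_t(a|A)=F^{|A|}\big(z_{at};(z_{bt})_{b\in A\setminus\{a\}};\beta_t,\gamma\big),\qquad a\in A,$$
where $F^{|A|}$ is symmetric in the rivals $b$. We say that \emph{$T$ markets identify the model on $X$} when, for almost all characteristics, parameters and $(\mu_1,\ldots,\mu_T)\in\Delta(\XX)^T$, every parameter value that generates the same shares in all markets also generates the same $\pi_1,\ldots,\pi_T$.
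\end{definition}

Examples include probit models with unknown factor loadings and finite mixtures of logit models whose proportions vary across markets. Only the true parameter is required to be generic. The competing one is arbitrary, so the notion is global. We do not assume that conditional choice probabilities identify the parameters. The definition says that the marginals reveal whatever those probabilities would reveal.

Given $T$, let $D_n$ be the maximal rank of the derivative of $(\pi_1,\ldots,\pi_T)$ with respect to the unknown parameters when $|X|=n$. This is the number of parameters that matter for behavior.

\begin{theorem}\label{thm-analytic}
For every analytic model and every $T$, the ratio $D_n/n$ converges to an integer $\delta\le d$. If $T>\delta$, then $T$ markets identify the model for all sufficiently large $n$. If $T<\delta$, then they fail to identify it for all sufficiently large $n$. In particular, $d+1$ markets identify the model when $n$ is large enough.
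\end{theorem}

The proof, given in the Appendix, combines Lemma \ref{lemma-rank} with the following criterion. For a set $\cA$ of market--menu pairs, let $D(\cA)$ be the maximal rank of the derivative of $(\pi_t(\cdot|A))_{(t,A)\in\cA}$ with respect to the unknown parameters.

\begin{lemma}\label{lemma-count}
Suppose that whenever two parameter values generate $(\pi_t)_t\ne(\pi'_t)_t$ at the same characteristics, the set $\cA$ of market--menu pairs on which they agree satisfies
\begin{equation}\label{eqn-count}
D_n-D(\cA)<\sum_{t=1}^T\rank(\pi'_t-\pi_t).
\end{equation}
Then $T$ markets identify the model on $X$.
\end{lemma}

The exceptional set of menu distributions in Theorem \ref{thm-analytic} is null, but it can contain natural families, as the next example shows.

\begin{example}\label{example-independent}
Let $x_a\in(-1,1)^m$ and let $\gamma$ be a skew-symmetric $m\times m$ matrix with small entries. Suppose that $\pi(a|\{a,b\})=\frac12+x_a^\top\gamma x_b$ and that choice is uniform in all other menus. Here $d=0$, so one market identifies the model when $n$ is large. Suppose instead that alternatives are available independently, with odds $y_{at}$, conditional on the menu being non-empty. Then $\mu_t(\{a,b\})$ is proportional to $y_{at}y_{bt}$, and the shares in market $t$ depend on $\gamma$ only through $\gamma\sum_by_{bt}x_b$. If $T\le m-2$, then some non-zero skew-symmetric matrix annihilates all $T$ vectors $\sum_by_{bt}x_b$. Adding a small multiple of it to $\gamma$ leaves the shares unchanged, and it changes $\pi$ whenever the $x_a$ span $\RR^m$.
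\end{example}

\section{Mixtures of Luce rules}\label{sec-Luce}

Consider a population made of $K$ classes, each following a Luce rule, so that in every market
$$\pi(a|A)=\sum_{j=1}^K\alpha_j\frac{u_j(a)}{u_j(A)},\qquad a\in A,$$
where $u_j(A)=\sum_{b\in A}u_j(b)$. The proportions $\alpha$ and the weights $u_j$ are strictly positive probability vectors. Since rescaling $u_j$ has no effect, we may also leave the weights unnormalized. This gives an analytic model with $\theta_a=(u_1(a),\ldots,u_K(a))$ and $\gamma=\alpha$.

\begin{theorem}\label{thm-Luce}
Let $K\ge2$ and $n\ge K+2$. For almost all parameters and almost all $\mu_1,\ldots,\mu_{K+1}$, the shares in these $K+1$ markets determine $(\alpha_j,u_j)_{j=1}^K$ up to the order of the classes. With $K$ markets, even $\pi$ is not identified.
\end{theorem}

The proof is in the Appendix. The bound on $n$ is nearly the weakest possible. The model has $Kn-1$ parameters and $K+1$ markets supply $(K+1)(n-1)$ numbers, so $n\ge K$ is necessary. The theorem also shows why Theorem \ref{thm-analytic} is silent when $T=\delta$. One market identifies a single Luce rule \citep{AR}, whereas $K$ markets do not identify a mixture of $K\ge2$ rules.

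\section{Final comments}

In both of our settings the number of markets needed to undo aggregation is set by the number of unobserved characteristics per alternative. Ignorance of the demand function, which is common to all alternatives, costs little when alternatives are numerous.

Several questions remain. Theorem \ref{thm-main} and Proposition \ref{prop-limits} do not decide the cases $T=d$ and $T=d+1$. The constants in Theorem \ref{thm-main} come from an iteration over scales and are too weak to guide the choice of a sample size, and we give no efficient algorithm for finding a model that fits. That theorem also holds the size of menus fixed and requires a common law of availability. Theorem \ref{thm-analytic} has neither restriction, but it is parametric and gives no bound on the effect of noise. A nonparametric result for stores that each carry a positive fraction of all products would be a valuable next step.

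\appendix

\section{Proofs}

\noindent\textbf{Proof of Proposition \ref{prop-limits}}

\smallskip

We use the following fact. If the cube $[-1,1]^N$ is intersected with the solution set of $M$ homogeneous linear equations, then an extreme point of the intersection has at least $N-M$ coordinates equal to $\pm1$.

In case (i), choose disjoint groups $G_1,\ldots,G_d$ of $m=\lfloor n/(2d^2)\rfloor$ alternatives each, and give every other alternative $a$ a vector $v_a\in[-1,1]^d$. For such $a$ and for $b\in G_j$, let $\rho(a,b)=\frac12+\frac14v_{aj}$ and $\rho(b,a)=\frac12-\frac14v_{aj}$. All other entries are $\frac12$. Place the members of $G_j$ at the $j$th unit vector, and give the other alternatives the characteristics $\theta_{aj}=(1+v_{aj})/4$. Then $\rho$ is smooth with constant 1, and it is transparent because $\rho(a,b)+\rho(b,a)=1$. Equality of the shares imposes at most $(d-1)n$ homogeneous linear equations on at least $dn-n/2$ variables. So some solution has at least $n/2$ coordinates equal to $\pm1$, and for it $\|\rho-\pi\|^2\ge m/(32n)$.

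In case (ii), choose disjoint groups $G_1,G_2$ of $m=\lfloor n/(4T+4)\rfloor$ alternatives each, and give every other alternative $b$ a number $v_b\in[-1,1]$. In a menu made of $a\in G_1$, $a'\in G_2$ and such a $b$, let the three probabilities be $\frac13+\frac16v_b$, $\frac13-\frac16v_b$ and $\frac13$. All other entries are $\frac13$. Placing $G_1$ at $2/3$, $G_2$ at $1$ and $b$ at $(1+v_b)/6$ shows that $\rho$ is smooth with constant 1. Only the shares of $G_1\cup G_2$ depend on $v$, so there are $2mT$ equations in $n-2m$ variables. Again some solution has at least $n/2$ coordinates equal to $\pm1$, and for it $\|\rho-\pi\|^2\ge m^2/(72n^2)$.

\bigskip

\noindent\textbf{Proof of Lemma \ref{lemma-compress}}

\smallskip

If no $\rho$ satisfies the hypotheses, let $\GG(U)$ be empty. Otherwise fix one that does, say $\rho^0$, together with its characteristics. Divide $[0,1]^{q+d}$ into equal cubes of side $1/\lceil\Lambda/\alpha\rceil$, and partition $X\setminus U$ according to the cube containing these characteristics. This partition is held fixed from now on.

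Let $\rho$ be any array satisfying the hypotheses. For $a\notin U$ we have $\|\own_a(\rho-\rho^0)\|\le2\alpha$. So if $a,b$ lie in the same cell of $X\setminus U$, then $|x_a-x_b|\le\alpha$ and $\|\own_a(\rho)-\own_b(\rho)\|\le5\alpha$. Transparency gives $\|\riv_a(\rho)-\riv_b(\rho)\|\le\omega(6\alpha)$. Next, partition $U$ according to the dyadic cube of side $2^{-j}$ that contains $z_a$, now using the characteristics of $\rho$ itself. In the resulting partition of $X$, any $a,b$ in the same cell satisfy
$$\|\own_a(\rho)-\own_b(\rho)\|\le\Lambda2^{-j},\qquad\|\riv_a(\rho)-\riv_b(\rho)\|\le\Lambda2^{-j}.$$

Let $E_i$ be the operator that averages the $i$th argument over its cell. The last display and the symmetry of $\rho$ give $\|\rho-E_i\rho\|\le\Lambda2^{-j}$ for each $i$. Since each $E_i$ is a contraction, telescoping gives $\|\rho-E_1\cdots E_k\rho\|\le k\Lambda2^{-j}$. Round $E_1\cdots E_k\rho$ down to a multiple of $2^{-j}$ and call the result $g$. This is a choice array with $\|\rho-g\|\le C_02^{-j}$. Let $\GG(U)$ consist of all arrays obtained in this way.

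The $x_a$ are given, so at most $2^{jd|U|}$ partitions can arise. The number of cells is bounded independently of $n$. The number of possible $g$ for each partition is therefore also bounded independently of $n$, and is at most $2^n$ for large $n$. Transparency was used only on $X\setminus U$.

\bigskip

\noindent\textbf{Proof of Lemma \ref{lemma-chain}}

\smallskip

In this proof $C$ denotes constants depending only on $k,d,q,\Lambda,\kappa$. Fix a difference $h$ of choice arrays, a market $t<T$, and signs $\sigma\in\{-1,1\}^X$. The sum
$$\sqrt L\sum_a\sigma_aZ_th(a)=\sum_A\big(W_t(A)-W_T(A)\big)\sum_{a\in A}\sigma_ah(a|A)$$
has independent terms with mean zero that are bounded by $k$. Its variance is at most $V=2\kappa kLn\|h\|^2$. By Bernstein's inequality it exceeds $\sqrt{2Vu}+ku$ with probability at most $e^{-u}$. Now take a non-random family of at most $e^{Hn}$ such $h$, with $H\ge1$, and put $u=5Hn$. A union bound over $h$, $\sigma$ and $t$ shows that, with probability at least $1-Te^{-3n}$, every member of the family satisfies
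\begin{equation}\label{eqn-Bernstein}
[h]\le C\big(\sqrt H\,\|h\|+H/\sqrt L\big).
\end{equation}

Let $J=\lfloor\log_2L\rfloor$, which exceeds $j$ for large $L$. For smooth $\rho$ and $j\le l\le J$, partition $X$ according to the dyadic cube of side $2^{-l}$ containing $z_a$. On each product of cells, replace $\rho$ by its minimum rounded down to a multiple of $2^{-l}$. The resulting choice array $\rho_l$ differs from $\rho$ by at most $(\Lambda+1)2^{-l}$ in every entry. It is determined by one of $2^{ldn}$ assignments to cubes and by a table with at most $2^{lk(d+q)}\le n$ entries. So as $\rho$ varies there are at most $2^{l(d+2)n}$ possible $\rho_l$.

Write
$$\rho-g=(\rho-\rho_J)+\sum_{l=j}^{J-1}(\rho_{l+1}-\rho_l)+(\rho_j-g).$$
The entries of $\rho-\rho_J$ are at most $C/L$, so on the event (\ref{eqn-total}) we have $[\rho-\rho_J]\le C/\sqrt L$. The term $\rho_{l+1}-\rho_l$ has norm at most $C2^{-l}$ and belongs to a non-random family of size at most $e^{Cln}$. The same is true of $\rho_j-g$ with $l=j$. Applying (\ref{eqn-Bernstein}) to these families and summing gives
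$$[\rho-g]\le C\big(\sqrt j\,2^{-j}+J^2/\sqrt L\big)$$
for all the pairs in the lemma, outside an event of probability at most $(TJ+1)e^{-3n}$. For large $L$ this probability is at most $e^{-2n}$, and $J^2/\sqrt L\le2^{-j}$.

\bigskip

\noindent\textbf{Proof of Lemma \ref{lemma-small}}

\smallskip

We first choose an ordering of $X$. Given an ordering, let $V_a$ be $n^{1-k}$ times the sum of $h(a|A)^2$ over the menus $A$ whose highest element is $a$. Call $a$ good when
$$V_a\ge v:=\frac{(\tau/2)^{k-1}\alpha^2}{2(k-1)!}.$$
Order $X$ by independent uniform labels in $[0,1]$, and consider $a$ with $\|\own_a(h)\|\ge\alpha$. Conditional on its label being $s\ge\tau/2$, the mean of $V_a$ is at least $s^{k-1}(\alpha^2-k^2/n)/(k-1)!$. The conditional variance is $O(1/n)$, because menus that share only $a$ contribute independent terms. By Chebyshev's inequality, $a$ is good with probability at least $1-\tau$ when $n$ is large. Hence some ordering has at least $m-\tau n$ good alternatives. Fix such an ordering.

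Condition on $W_T$. The vectors $Z_th$,\ $t<T$, are then independent, so it suffices to treat one market $t$. If $\frac1n\sum_a|Z_th(a)|\le\zeta$, then $|Z_th(a)|\le\zeta/\tau$ for all but at most $\tau n$ alternatives. This bound therefore holds on a set $Q$ of at least $m-2\tau n$ good alternatives. There are at most $2^n$ such sets.

Fix $Q$ and go through the alternatives from highest to lowest. At step $a$, reveal $W_t(A)$ for the menus whose highest element is $a$. After this step all menus containing $a$ have been revealed, so $Z_th(a)$ is determined. If $a$ is good, then the part of $Z_th(a)$ revealed at step $a$ is a sum of independent terms, each within $L^{-1/2}$ of its mean, with total variance $\varsigma^2\ge v/\kappa$. By the Berry--Esseen theorem, its distribution function is uniformly within $L^{-1/2}/\varsigma$ of that of a normal variable with the same mean and variance. Conditional on all earlier steps, the probability that $|Z_th(a)|\le\zeta/\tau$ is therefore at most
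$$\frac{\zeta/\tau+2L^{-1/2}}{\varsigma}\le B\zeta,\qquad\text{where }B=\frac3\tau\sqrt{\frac\kappa v}.$$
Multiplying over $a\in Q$, summing over $Q$, and then multiplying over the $T-1$ markets proves the lemma.

\bigskip

\noindent\textbf{Proof of Lemma \ref{lemma-count}}

\smallskip

We use the dimension theory of globally subanalytic sets, which we call tame; see \citet{vdD86} and \citet[Chapters 4 and 7]{vdD98}. This class contains the semialgebraic sets and the graphs of analytic maps restricted to compact boxes. It is closed under products, Boolean operations and projections. A tame set is a finite union of $C^1$ manifolds, and a map with a tame graph does not raise dimension. If such a map is defined on $S$, then the set $S_i$ of values whose fiber has dimension $i$ is tame, and its preimage has dimension $\dim S_i+i$.

By analyticity, for almost all characteristics each maximal rank $D(\cA)$ is attained on a dense open set of parameters. Fix such characteristics. Let $\Phi$ map the parameters to $(\pi_t)_t$, and let $\Phi_\cA$ keep only the coordinates in $\cA$. Cover the parameter space by countably many compact boxes $Q$. Each $\Phi(Q)$ is tame, with dimension at most $D_n$.

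Consider the values $y$ for which $\{\pi'\in\Phi(Q):\pi'|_\cA=y\}$ has dimension greater than $D_n-D(\cA)$. They form a tame set of dimension less than $D(\cA)$. The preimage of this set under $\Phi_\cA$ has empty interior, since every open set contains a point where $\Phi_\cA$ has rank $D(\cA)$. Being tame within each box, the preimage is null. Discard these null sets for all $Q$ and $\cA$, and let the true parameter be any remaining one.

Fix $Q$, $\cA$ and an integer $r>D_n-D(\cA)$. Let $S$ be the set of $\pi'\in\Phi(Q)$ that agree with $\pi$ on $\cA$ and have $\sum_t\rank(\pi'_t-\pi_t)=r$. Then $\dim S<r$. For each $\pi'\in S$, the equations $(\pi'_t-\pi_t)\mu_t=0$, $t=1,\ldots,T$, define a subspace of codimension $r$ in $(\RR^\XX)^T$. The union of these subspaces is therefore a tame set of positive codimension. It is invariant under rescaling each $\mu_t$, so its intersection with $\Delta(\XX)^T$ is null as well.

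By (\ref{eqn-count}), every $\pi'\ne\pi$ in the model lies in one of these countably many sets $S$. So identification holds for almost all menu distributions. The set of characteristics, parameters and menu distributions at which it fails is a countable union of tame sets, hence measurable, and Fubini's theorem completes the proof.

\bigskip

\noindent\textbf{Proof of Theorem \ref{thm-analytic}}

\smallskip

Let $c$ be the dimension of $(\gamma,\beta_1,\ldots,\beta_T)$, which we call the shared parameters. All derivatives are taken at a point where every submatrix of the Jacobian has maximal rank. By symmetry, these ranks are invariant under relabeling alternatives or markets.

\medskip

\noindent\emph{Step 1: the parameters of one alternative.} For $a\in Y\subseteq X$, let $H_{at}(Y)\subseteq\RR^d$ be the space of changes in $\theta_a$ alone that have no first-order effect on $\pi_t$ in menus contained in $Y$. It shrinks as $Y$ grows, and its dimension depends only on $|Y|$. So there is $m$, independent of $n$, such that $H_{at}(Y)$ equals $H_{at}:=H_{at}(X)$ whenever $|Y|\ge m$.

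Let $\delta(j)$ be the codimension of the intersection of the $H_{at}$ over $j$ of the markets, with $\delta(0)=0$. Put $H_a=\bigcap_tH_{at}$ and $\delta=\delta(T)\le d$. The codimension of an intersection is the dimension of the sum of the annihilators, and is thus submodular. Hence $\delta(\cdot)$ is concave, and
\begin{equation}\label{eqn-concave}
\delta-\delta(T-j)\le j\delta/T,\qquad0\le j\le T.
\end{equation}

\noindent\emph{Step 2: all the parameters.} For $|Y|\ge m$, let $N(Y)$ be the space of changes in the shared parameters and in $(\theta_a)_{a\in Y}$ that have no first-order effect on menus contained in $Y$ in any market. Let $\bar N(Y)=N(Y)/\bigoplus_{a\in Y}H_a$.

For $Y\subseteq Y'$, the restriction map $\bar N(Y')\to\bar N(Y)$ is injective. Indeed, an element of its kernel has a representative $v$ that vanishes on the shared parameters and on $Y$. For $a\in Y'\setminus Y$, the menus in $Y\cup\{a\}$ then show that $v_a\in H_a$. So $\dim\bar N(Y)$, which depends only on $|Y|$, is non-increasing. After increasing $m$ we may assume that it equals a constant $\nu$ for $|Y|\ge m$. The restriction map $N(X)\to N(Y)$ is then onto, and $D_n=\delta n+c-\nu$ for $n\ge m$. This proves the first assertion.

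\medskip

\noindent\emph{Step 3: the case $T>\delta$.} We verify (\ref{eqn-count}). Take $(\pi_t)_t\ne(\pi'_t)_t$ in the model, and let $r\ge1$ be the sum of the ranks of their differences. Lemma \ref{lemma-rank} gives sets $Y_t$ with $\sum_t|X\setminus Y_t|=r$ such that $\pi_t$ and $\pi'_t$ agree on the menus in $Y_t$. Return to the point of maximal ranks, and let $V$ be the space of parameter changes that have no first-order effect on these market--menu pairs. Then $D_n-D(\cA)\le\dim V-\dim N(X)$.

Let $V_0$ consist of the changes $v$ that vanish on the shared parameters and satisfy $v_a\in H_{at}$ whenever $a\in Y_t$. Let $j_a$ be the number of markets with $a\notin Y_t$, so that $\sum_aj_a=r$. By (\ref{eqn-concave}),
$$\dim V_0-\dim\bigoplus_aH_a=\sum_a\big(\delta-\delta(T-j_a)\big)\le r\delta/T.$$
Note that $\bigoplus_aH_a$ is contained in both $V_0$ and $N(X)$.

Suppose first that $r\le n-m$. Then $Y=\bigcap_tY_t$ has at least $m$ elements. Given $v\in V$, Step 2 allows us to subtract an element of $N(X)$ so that $v$ vanishes on the shared parameters and on $Y$. For $a\in Y_t\setminus Y$, the menus in $Y\cup\{a\}$ then give $v_a\in H_{at}$. Thus $V\subseteq N(X)+V_0$, and $\dim V-\dim N(X)\le r\delta/T<r$.

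Suppose next that $r>n-m$. Choose $S_t\subseteq Y_t$ with $\min\{m,|Y_t|\}$ elements. The members of $V$ that vanish on the shared parameters and on $\bigcup_tS_t$ form a subspace of codimension at most $c+dmT$ in $V$. Using the menus in $S_t\cup\{a\}$ as before, we see that this subspace lies in $V_0$. Hence
$$\dim V-\dim N(X)\le c+dmT+r\delta/T.$$
Since $\delta\le T-1$, the right-hand side is less than $r$ once $n\ge m+T(c+dmT)$. Lemma \ref{lemma-count} now gives identification.

\medskip

\noindent\emph{Step 4: the case $T<\delta$.} For large $n$ we have $D_n>Tn$. Fix any menu distributions. Near almost every point, the map from parameters to shares has constant rank at most $Tn$, while the map to $(\pi_t)_t$ has rank $D_n$. The level set of the first map is then a manifold whose tangent space is not contained in the kernel of the second. So $(\pi_t)_t$ varies along this level set, and identification fails.

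\bigskip

\noindent\textbf{Proof of Theorem \ref{thm-Luce}}

\smallskip

\noindent\emph{Step 1: ranks.} For the moment let the $\alpha_j$ be free positive numbers, and regard each $u_j$ as defined up to scale. On $m$ alternatives each class then has $m$ parameters. We claim that with $m-1$ classes the derivative of $\pi$ is generically injective. Since $\pi$ is rational, it suffices to exhibit one point where this holds. The case $m=2$ is immediate.

Assume the claim for a set $Y$ of $m\ge2$ alternatives. Choose $u_1,\ldots,u_{m-1}$ at which it holds and which, together with the constant vector, are linearly independent. Changing $\alpha$ only rescales columns of the derivative, so take every $\alpha_j=1$. Add an alternative $y$ to which old class $j$ gives weight $1/s_j$. For $b\in A\subseteq Y$, this class chooses $b$ from $A\cup\{y\}$ with probability $s_ju_j(b)/(1+s_ju_j(A))$. This is regular at $s_j=0$, where we evaluate the derivative. Add also a new class with $\alpha_0=1$ and $u_0\equiv1$, holding $u_0(y)$ fixed.

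Take a vector in the kernel. Write $w_b$ for its change in $u_0(b)$, write $\dot\alpha_0$ and $\dot s_j$ for its changes in $\alpha_0$ and $s_j$, and put $E=\sum_j\dot s_ju_j$. The probabilities of $b$ in $\{b,y\}$ and in $\{b,b',y\}$ give
$$E(b)+\frac{\dot\alpha_0}2+\frac{w_b}4=0,\qquad E(b)+\frac{\dot\alpha_0+w_b}3-\frac{w_b+w_{b'}}9=0.$$
Subtracting the same equations with $b$ and $b'$ exchanged shows that $E(b')-E(b)$ equals both $(w_b-w_{b'})/4$ and $(w_b-w_{b'})/3$. So $w$ and $E$ are constant. By linear independence, $\dot s=0$ and $E=0$. The two equations then give $\dot\alpha_0=0$ and $w=0$. The remaining components vanish by the induction hypothesis, applied to the menus in $Y$. This proves the claim.

Return to $K$ classes with $\sum_j\alpha_j=1$, and let $\ell=\min\{K,m-1\}$. Varying only $\ell$ of the classes, we obtain two facts about the choice probabilities on the menus in a set of $m$ alternatives. Their derivative has generic rank at least $\ell m-1$. For each $a$ in the set, their derivative with respect to the unnormalized weights $(u_j(a))_j$ has generic rank at least $\ell$. Both facts are trivial for $m=1$. In particular, $D_n=Kn-1$.

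\medskip

\noindent\emph{Step 2: identification of $\pi$.} Let $\pi'\ne\pi$ be two mixtures of $K$ Luce rules, and write $\rank(\pi'-\pi)=n-m$, where $1\le m<n$. By Lemma \ref{lemma-rank} they agree on the menus in a set $Y$ of size $m$. For every $a\notin Y$ they also agree on the menus in a subset of $Y\cup\{a\}$ that has size $m$ and contains $a$. In unnormalized weights the Jacobian of all these probabilities is block triangular, with one block for $\alpha$ and the weights of $Y$, and one block for each $a\notin Y$. Step 1 gives
$$D(\cA)\ge\ell m-1+(n-m)\ell=\ell n-1,$$
so $D_n-D(\cA)\le(K-\ell)n$. If $m\ge K+1$, this bound is zero. Otherwise it equals $(K+1-m)n$, which is less than $(K+1)(n-m)$ because $n>K+1$. In both cases (\ref{eqn-count}) holds with $T=K+1$, so $\pi$ is identified.

With $K$ markets, the map from parameters to shares has rank at most $K(n-1)<Kn-1$. The argument in Step 4 of the preceding proof shows that $\pi$ is not identified.

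\medskip

\noindent\emph{Step 3: identification of the classes.} Normalize $u_j(X)=1$ and fix $a\in X$. Call a parameter regular when the derivative of $\pi$ has rank $Kn-1$, its restriction to the menus in $X\setminus\{a\}$ has rank $K(n-1)-1$, and every $K\times K$ minor of $(u_j(b))$ is non-zero. By Step 1, the parameters that are not regular form a semialgebraic set of dimension less than $Kn-1$.

The set of all mixtures $\pi$ is semialgebraic of dimension $Kn-1$, and outside a subset of lower dimension it is locally a manifold of that dimension. Hence, for almost every parameter $(\alpha,u)$, the mixture $\pi$ is such a manifold point and all parameters that generate it are regular. If $(\alpha',u')$ is one of them, then the derivatives at $(\alpha,u)$ and at $(\alpha',u')$ have the same image, namely the tangent space at $\pi$.

Fix a class $i$. The derivative of $\pi$ with respect to the unnormalized weight $u'_i(a)$ is a tangent vector that vanishes on the menus in $X\setminus\{a\}$. By the regularity of $(\alpha,u)$, any such tangent vector is a combination of the derivatives with respect to $u_1(a),\ldots,u_K(a)$. So there are numbers $c_j$, not all zero, with
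$$\frac{u'_i(b)}{u'_i(A)^2}=\sum_jc_j\frac{u_j(b)}{u_j(A)^2}\qquad\text{whenever }a,b\in A\text{ and }b\ne a.$$
Taking $A=X$ gives $u'_i(b)=\sum_jc_ju_j(b)$ for all $b\ne a$. Now take $A=X\setminus\{y\}$ with $y\ne a$. The $u_j$ are linearly independent on the $n-2\ge K$ elements of $A\setminus\{a\}$, so
$$\frac{c_j}{(1-u'_i(y))^2}=\frac{c_j}{(1-u_j(y))^2}\qquad\text{for all }j.$$
If $c_j\ne0$, then $u'_i(y)=u_j(y)$ for all $y\ne a$, and hence $u'_i=u_j$. The vectors $u'_1,\ldots,u'_K$ are distinct, so they are a permutation of $u_1,\ldots,u_K$. Finally, $\pi(\cdot|X)=\sum_j\alpha_ju_j$, and linear independence shows that the proportions agree as well.

\end{document}
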